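# The Price of Conditioning on Missingness: Sharp Sample Sizes from Coordinate-Wise to Mask-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

With missing covariates, conformal prediction can be made exactly valid given that any one feature is missing. We determine how far this guarantee extends when each of $d$ features is observed with probability $q$, independently of everything else. We require distribution-free coverage given that up to $a$ named features are observed and up to $b$ are missing. The benchmark is an oracle that sees each feature with probability $\theta$.

The rate $\theta=q^2$ can be matched with a dimension-free sample size. For every $\theta\in(q^2,q]$ we prove upper and lower bounds on the sample size that agree up to logarithmic factors and lower-order terms in the exponent, outside one corner of the $(a,b)$ range. Conditioning on an arbitrary set of missing features takes $\sqrt d$ samples. Conditioning on observed features takes exponentially many. Below these sizes there are distributions on which the oracle's length tends to zero while every valid set is asymptotically trivial. For full masks, an exponential lower bound holds even with binary covariates. In the worst case, mask-conditional validity therefore squares the observation rate.

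## 1 Introduction

A prediction set should contain the response $Y$ with probability $1-\alpha$. Conformal prediction delivers this for any base model and any data distribution. When covariates can be missing, that probability is an average over the mask $M\in\{0,1\}^d$, and patients who lack a particular measurement may be covered much less often than others. *Mask-conditional validity* (MCV) asks for coverage $1-\alpha$ given $M=m$, for every $m$ (Zaffran et al., 2023).

Fan et al. (2026) approach this target from two ends. Their Theorem 3.4 gives exact validity given that any one feature is missing. Their Theorem 3.7 treats every mask, but loses a representation error $\Delta_{K,m}$ that need not shrink with the sample size. Between the two lie events such as "these five features are missing and those three are present". This raises our question: *How much of the mask can a distribution-free guarantee condition on before the prediction sets become uninformative?*

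The known impossibility results let the mask depend on the data (Zaffran et al., 2024). When it is independent of the data, the known results are positive: missing data augmentation (MDA) obtains mask-conditional guarantees by discarding calibration points or by hiding test features. To our knowledge, neither sacrifice has been shown to be necessary. Appendix A discusses related work.

**Our contribution.** Let each feature be observed independently with probability $q$. We ask how many samples a valid procedure needs to compete with an oracle whose observation rate is $\theta\in(q^2,q]$. Write $I=\mathrm{kl}(\theta/q\,\|\,q)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Up to powers of $\log d$, the main cases are as follows.

| Conditioning event | Necessary and sufficient sample size |
|---|---|
| Any $b\le\sqrt d$ named features are missing | $b$ |
| Any named set of features is missing | $\sqrt d$ |
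| Any $a\le\sqrt d/\log d$ named features are observed | $e^{(1+o(1))aI}$ |
| The whole mask | $e^{(1+o(1))qdI}$ |

(1) **Lower bounds under independent missingness.** The bounds hold for all randomized procedures, including those designed with knowledge of the hard distribution. In particular, they hold for procedures that are valid under general mechanisms.

(2) **A matching conformal procedure.** One finite-sample valid method attains all these sample sizes and covers mixed events too. At $\theta=q^2$ its sample size does not depend on $d$.

(3) **No embedding removes the representation error.** With binary covariates and subexponentially many samples, any procedure that is accurate on one particular distribution has mask-conditional coverage near zero on another.

## 2 Background

Fix $\alpha,q\in(0,1)$ and put $p=1-q$. Let $\mu_t$ be the law of a random subset of $[d]$ that contains each element independently with probability $t$. Complete data $(X,Y)$ have law $P$ on $\mathbb R^d\times\mathbb R$. The observed set $O=\{j:M_j=0\}$ has law $\mu_q$ and is independent of $(X,Y)$.

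We write $X_T$ for $X$ with $\mathrm{NA}$ outside $T$. The sample is $\mathcal D=(X^i_{O_i},Y^i)_{i\le n}$. It consists of i.i.d. copies of the test point $(X_O,Y)$ and is independent of it. A *procedure* is a jointly measurable, possibly randomized map from $(\mathcal D,X_O)$ to a set $\hat C\subseteq\mathbb R$. For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

For disjoint $A,B\subseteq[d]$, let
$$E_{A,B}=\{M_j=0\ \ \forall j\in A,\quad M_j=1\ \ \forall j\in B\}.$$
A procedure is **$(a,b)$-valid** if, for every $P$,
$$\mathbb P_P(Y\in\hat C\mid E_{A,B})\ge1-\alpha\qquad\text{whenever }|A|\le a,\ |B|\le b. \tag{1}$$
Coordinate-wise validity, together with marginal validity, is the case $(0,1)$. MCV is the case $(d,d)$.

A score $S(x_T,y)$ defines the sets $\Gamma_t(x_T)=\{y:S(x_T,y)\le t\}$. We call $S$ *calibrated for $P$* if $\mathbb P_P(Y\in\Gamma_t(X_T))\ge t$ for every fixed $T$ and every $t\in(0,1)$. Oracle conditional quantile intervals are an example. Our benchmark is $\Gamma_t(X_T)$, with $S$ calibrated, $T\sim\mu_\theta$ and $t$ close to $1-\alpha$. This separates the cost of the guarantee from the cost of learning a good score. Validity is required whether or not the score is calibrated.

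We use the split conformal lemma (Vovk et al., 2005). If $S_1,\dots,S_{N+1}$ are i.i.d., then with probability at least $\beta$ the last is at most the $\lceil\beta(N+1)\rceil$-th smallest of the first $N$. This order statistic is $+\infty$ if its index exceeds $N$.

## 3 Methodology

Fix $\theta\in[q^2,q]$ and $\varepsilon\in(0,\alpha/2)$. Set
$$r=\frac\theta q,\qquad I=\mathrm{kl}(r\|q),\qquad \sigma^2=r(1-r)\log^2\frac{rp}{q(1-r)},\qquad \Lambda_k=\exp\big(kI+\sigma\sqrt{k/\varepsilon}\big),$$
with $\sigma=0$ when $r=1$.

**Calibration via thinning and rejection.** Draw independent sets $W,W_1,\dots,W_n\sim\mu_r$. The test point uses only the features in $T=O\cap W$, so $T\sim\mu_\theta$. For a pair $(A,B)$, put
$$T_i=\big(O_i\cap(A\cup W_i)\big)\setminus B,\qquad w_A(U)=\Big(\frac rq\Big)^{|A\cap U|}\Big(\frac{1-r}p\Big)^{|A\setminus U|},$$
with $0^0=1$. Keep point $i$ with probability $\min\{1,w_A(T_i)/\Lambda_{|A|}\}$, independently across points. If $N$ points are kept, let $\hat t_{A,B}$ be the $\lceil(1-\alpha+\varepsilon)(N+1)\rceil$-th smallest of their scores $S(X^i_{T_i},Y^i)$. Given a family $\mathcal F$ of pairs, output
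$$\hat C=\Gamma_{\hat t}(X_T),\qquad \hat t=\max\{\hat t_{A,B}:(A,B)\in\mathcal F,\ E_{A,B}\text{ occurs}\}. \tag{2}$$

**Proposition 1.** *For every score and every $P$, the set (2) has coverage at least $1-\alpha$ given $E_{A,B}$, for each $(A,B)\in\mathcal F$. If the score is calibrated for $P$, then*
$$\mathbb P_P(\hat t>1-\alpha+2\varepsilon\mid O)\le2\sum_{(A,B)\in\mathcal F:\ E_{A,B}\text{ occurs}}\exp\Big(-\frac{n\varepsilon^2}{16\Lambda_{|A|}}\Big). \tag{3}$$

The proof is in Appendix B.1. Take $\theta=q^2$ and let $\mathcal F$ consist of the full masks. Then $\Lambda_k=1$ and the sum has one term. So MCV is compatible with the rate-$q^2$ benchmark, with failure probability at most $2e^{-n\varepsilon^2/16}$ in every dimension. The rest of this section determines the cost of any larger $\theta$.

### 3.1 Cond: $E_{A,B}$, for all $|A|\le a$ and $|B|\le b$

Write $L=\log d$ and define the effective sizes
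$$\bar a=\Big\lfloor\min\big\{a,\ qd,\ \max(qb/p,\sqrt d)\big\}\Big\rfloor,\qquad \bar b=\min\{b+1,\sqrt d\}.$$
The caps arise because an event that pushes $|O|$ far from $qd$ can be covered by returning $\mathbb R$ on atypical masks. Accordingly, the *balanced procedure* returns $\mathbb R$ if $\big||O|-qd\big|>\sqrt d\,L$. Otherwise it returns (2) with
$$\mathcal F=\big\{(A,B):|A|\le a,\ |B|\le b,\ \big|p|A|-q|B|\big|\le2\sqrt d\,L\big\}.$$

**Assumption 2.** Either $a\le\sqrt d/L$ or $b\ge\sqrt d\,L^2$.

**Theorem 3.** *Fix $\theta\in(q^2,q]$ and $\eta\in(0,1)$. Let $d\to\infty$, with $n\ge1$ and $a,b\in\{0,\dots,d\}$ depending on $d$ and satisfying Assumption 2.*

*(i) Suppose that*
$$n\ge\bar b\,e^{(1+\eta)I\bar a}\,L^{3}.$$
*For large $d$, the balanced procedure is $(a,b)$-valid for every score. Moreover, $\mathbb P_P(\hat C\subseteq\Gamma_{1-\alpha+2\varepsilon}(X_T))\to1$, uniformly over laws $P$ and scores calibrated for $P$.*

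*(ii) Suppose that*
$$n\le\bar b\,e^{(1-\eta)I\bar a}\,L^{-10}.$$
*There are laws $P_d$ with $Y\in[0,1)$ and predictors $f_d$ such that $Y-f_d(X_T)\to0$ in probability for $T\sim\mu_\theta$, while every $(a,b)$-valid procedure satisfies*
$$\mathbb E_{P_d}\big|\hat C\cap[0,1)\big|\ge1-\alpha-o(1).$$

Length $1-\alpha$ is what one gets by ignoring all data and returning $[0,1)$ with probability $1-\alpha$, and the empty set otherwise.

The two parts concern the same benchmark. In (ii), choose $\delta_d\to0$ such that $|Y-f_d(X_T)|\le\delta_d$ with probability tending to one, and let $e(T)$ be the failure probability given $T$. The score $(1-e(T))\mathbf 1\{|y-f_d(x_T)|>\delta_d\}$ is calibrated. At any fixed level $t<1$, its sets have length at most $2\delta_d$ with probability tending to one.

**Proof sketch.** The main hard law is a capture–recapture model. Each feature lists the items it has registered, and $Y$ is the sum of the marks of all items modulo one. At rate $\theta$, with high probability, no item is overlooked. We then plant one extra item that is registered only by features in a hidden set $B$. When $B$ is missing, $Y$ is independent of what the test point sees.

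The sample does see the planted item, but only through features that the test point lacks. A genuine item has this same property when it escapes the features in $O\cap O_i$, which has law $\mu_{q^2}$. Since $\theta>q^2$, we can arrange for such items to be plentiful, and they conceal the planted one. Appendices B.2–B.4 give the full proof.

### 3.2 Cond: $M_j=1$ for all $j\in B$

With $a=0$, Assumption 2 always holds. The critical sample size is then $\min\{b+1,\sqrt d\}$, up to logarithmic factors, for every $\theta\in(q^2,q]$.

So the coordinate-wise guarantee of Fan et al. (2026) extends, under independent missingness, from one missing feature to nearly $n$ of them without hiding any test feature. Once $n\ge\sqrt d\log^3d$, it extends to all $2^d$ sets of missing features. If instead both $b$ and $\sqrt d$ exceed $n\log^{10}d$, the attainable rate falls all the way from $q$ to $q^2$.

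Observed features are far more expensive. For $b=0$, $a\le\sqrt d/L$ and $\theta=q$, the critical size is $q^{-(1+o(1))a}$ up to logarithmic factors. This is the waiting time for a sample point that falls in the conditioning event.

### 3.3 Cond: $M=m$, $\forall m\in\{0,1\}^d$

With $a=b=d$, the critical sample size is
$$\exp\big\{(1+o(1))\,qd\;\mathrm{kl}(\theta/q\,\|\,q)\big\}.$$
At $\theta=q$ this is $q^{-(1+o(1))qd}$, the number of points that MDA-Exact needs to find one compatible with a typical test mask. With subexponentially many points, the best rate is $q^2$, the rate at which MDA-Nested evaluates its predictor. Both sacrifices made by MDA are therefore necessary in the worst case. With 20% of entries missing, a test point shows 80% of its features, but a valid procedure can compete only with an oracle that sees 64%.

The covariates in Theorem 3(ii) encode long lists. The threshold $q^2$ does not depend on this.

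**Theorem 4.** *Fix $\theta\in(q^2,q]$ and an integer $J\ge2$. There is $c>0$ such that, for all large $d$, there are a predictor $f$ and laws $P$ and $(Q_m)_{m\in\{0,1\}^d}$ on $\{0,1\}^d\times[0,1)$ with the following properties.*

*(a) Under each law, $Y$ has conditional density at most $J$ given $X$.*

*(b) For $T\sim\mu_\theta$, $\ \mathbb P_P(|Y-f(X_T)|\le1/J)\ge1-e^{-cd}$.*

*(c) For every $n$, every procedure satisfies*
$$\min_m\mathbb P_{Q_m}(Y\in\hat C\mid M=m)\le\mathbb E_P\big|\hat C\cap[0,1)\big|+\frac1J+ne^{-cd}.$$

The proof is in Appendix B.5.

**Remark 5** (The representation error). Suppose $n=e^{o(d)}$. A procedure whose expected length under $P$ is $O(1/J)$, the order that (b) allows an oracle, has coverage $O(1/J)$ for some mask and some law. Hence no embedding or penalty can stay informative on $P$ while replacing $\Delta_{K,m}$ in Theorem 3.7 of Fan et al. (2026) by a small distribution-free error. This holds with independent missingness, bounded responses and bounded conditional densities.

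## 4 Conclusion and future work

Under independent missingness, validity given the whole mask is cheap up to the observation rate $q^2$. Beyond that rate, the required sample size grows linearly in the number of features conditioned to be missing, up to $\sqrt d$, and exponentially in the number conditioned to be observed.

**Limitations.** The two bounds in Theorem 3 differ by a factor $e^{2\eta I\bar a}\log^{13}d$, for arbitrarily small $\eta$. When Assumption 2 fails, monotonicity in $(a,b)$ only places the logarithm of the critical size between orders $\sqrt d/L$ and $\sqrt dL^2$. The upper bound uses the known mask law, and the maximum in (2) can be expensive to compute. The hard laws are constructed for the purpose, and particular models may be much easier. We do not know the sharp exponent for binary covariates.

# Appendix

## A Related Work

**Prediction sets with missing covariates.** The closest lower bounds are Theorem 2.3 and Propositions 2.6 and 2.8 of Zaffran et al. (2024). They show that MCV is uninformative on rare masks, even if one assumes either $M\perp X$ or $Y\perp M\mid X$. When both hold, as here, their results are positive. Moayedikia (2026) proves a minimax bound on per-mask coverage error under a dominance condition, building on Areces et al. (2024). These arguments alter the law of the data on a single mask. That is unavailable when the mask is independent of $(X,Y)$, because all masks then display marginals of one law.

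Masking calibration points and hiding test features are ideas of Zaffran et al. (2023). For full masks, (2) is essentially their MDA-Exact when $r=1$, and a randomized relative of MDA-Nested when $r=q$. Rejection sampling for prediction sets appears in Park et al. (2022) and, for missing data, in Fan et al. (2025), where the density ratio depends on the unknown data law. The scale $e^{\mathrm{KL}}$ is familiar from importance sampling (Chatterjee and Diaconis, 2018).

**Conditional guarantees.** Fan et al. (2026) build on the quantile regression method of Gibbs et al. (2025). Our maximum over overlapping groups follows Barber et al. (2021). Proving length bounds by comparison with an indistinguishable law goes back to Vovk (2012) and Lei and Wasserman (2014).

**Sources of the constructions.** Rarely captured individuals are a classical obstruction in capture–recapture (Link, 2003). Case 3 below uses the additive secret sharing of Benaloh and Leichter (1988). Theorem 4 uses the fact, central to wiretap coding (Ozarow and Wyner, 1984), that a codeword looks uniform on linearly independent positions. Lossy population recovery (Polyanskiy et al., 2017) studies the same erasure channel, with the different goal of estimating point probabilities.

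## B Proofs

Constants may depend on the fixed parameters $\alpha,q,\theta,\eta,\varepsilon$ and, in B.5, on $J$. Covariates that take values in a standard Borel space are encoded as real numbers by a Borel injection.

### B.1 Proof of Proposition 1

Fix $(A,B)\in\mathcal F$ and write $\Lambda=\Lambda_{|A|}$. Given $E_{A,B}$, the set $T$ has a product law $\nu$, with inclusion probabilities $r$ on $A$, $0$ on $B$ and $\theta$ elsewhere. The law $\nu_0$ of $T_i$ is the same, except that the probability on $A$ is $q$. Hence $\nu=w_A\nu_0$.

Under $\nu$, $\log w_A$ has mean $|A|I$ and variance $|A|\sigma^2$. Chebyshev's inequality gives $\nu(w_A>\Lambda)\le\varepsilon$, so
$$z:=\mathbb E_{\nu_0}\min(w_A,\Lambda)\ge1-\varepsilon.$$
Each point is kept with probability $z/\Lambda$. Given the kept indices, the kept triples $(X^i,Y^i,T_i)$ are i.i.d. with law $P\otimes\nu'$, where $\nu'=\min(w_A,\Lambda)\nu_0/z$.

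Note that $\nu\ge(1-\varepsilon)\nu'$, and that $\hat t\ge\hat t_{A,B}$ on $E_{A,B}$. By the split conformal lemma, the conditional coverage is at least $(1-\varepsilon)(1-\alpha+\varepsilon)\ge1-\alpha$.

For (3), put $t=1-\alpha+2\varepsilon$. The thresholds are independent of $O$, so it suffices to show
$$\mathbb P(\hat t_{A,B}>t)\le2e^{-n\varepsilon^2/(16\Lambda)}.$$
This is trivial unless $n\ge8\Lambda/\varepsilon$. Since $\mathbb EN\ge n/(2\Lambda)$, Chernoff's bound gives $N\ge n/(4\Lambda)\ge2/\varepsilon$, except with probability $e^{-n/(16\Lambda)}$.

For such $N$, the event $\hat t_{A,B}>t$ requires fewer than $(t-\varepsilon)(N+1)\le(t-\varepsilon/2)N$ kept scores to be at most $t$. Each is at most $t$ with probability at least $t$. By Hoeffding's inequality, the event has conditional probability at most $e^{-N\varepsilon^2/2}\le e^{-n\varepsilon^2/(8\Lambda)}$. ∎

### B.2 Proof of Theorem 3(i)

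Given $E_{A,B}$, the mean of $|O|$ is $qd+p|A|-q|B|$. If a pair in (1) is not in $\mathcal F$, Hoeffding's inequality shows that the procedure returns $\mathbb R$ with conditional probability at least $1-e^{-2L^2}$. This is at least $1-\alpha$ for large $d$. Pairs in $\mathcal F$ are covered by Proposition 1. This proves validity.

Unconditionally, the rule on $|O|$ triggers with probability at most $2e^{-2L^2}$. For a pair in $\mathcal F$, we have $|A|-qd\le p|A|-q|B|\le2\sqrt dL$. Hence, by Assumption 2,
$$|A|\le\min\Big\{a,\ qd+2\sqrt dL,\ \frac{qb+2\sqrt dL}p\Big\}\le(1+o(1))\bar a.$$
Also $|B|\le\min\{b,(p|A|+2\sqrt dL)/q\}=O(\bar a+\bar bL)$. It follows that
$$\log|\mathcal F|=O\big((1+\bar a)\bar bL^2\big),\qquad \Lambda_{|A|}=O\Big(\frac{e^{(1+\eta)I\bar a}}{1+\bar a}\Big).$$
Thus $n/\Lambda_{|A|}\ge c(1+\bar a)\bar bL^3$, and the right side of (3) tends to zero. ∎

### B.3 Two lemmas

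Consider a law $P$ and a random index $\xi$ that specifies a law $Q_\xi$ and a pair $(A_\xi,B_\xi)$. We compare two experiments.

- **Planted.** Draw $\xi$. Draw the sample and the test point from $Q_\xi$, with the test mask conditioned on $E_{A_\xi,B_\xi}$.
- **Null.** Draw the sample and $X_O$ from $P$, without conditioning. Replace the test response by an independent uniform variable on $[0,1)$.

**Lemma 6.** *If the two laws of $(\mathcal D,X_O,Y)$ are within total variation distance $\delta$, every procedure satisfies*
$$\mathbb E_\xi\,\mathbb P_{Q_\xi}(Y\in\hat C\mid E_{A_\xi,B_\xi})\le\mathbb E_P|\hat C\cap[0,1)|+\delta.$$

*Proof.* The left side is the coverage in the planted experiment. By Fubini's theorem, the coverage in the null experiment is $\mathbb E_P|\hat C\cap[0,1)|$. ∎

**Lemma 7.** *Let $\Pi$ be the law of independent Poisson counts $(N_x)$ with means $\lambda(x)$, for $x$ in a finite set. Let $\kappa\ll\lambda$ be a probability law, and obtain $\Pi^\kappa$ by adding one to the count at an independent $x^*\sim\kappa$. Then, for $0<\gamma\le1$,*
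$$\mathrm{KL}(\Pi^\kappa\|\Pi)\le\frac1\gamma\,\mathbb E\Big(\frac{\kappa(x^*)}{\lambda(x^*)}\Big)^\gamma.$$

*Proof.* The likelihood ratio is $\sum_xN_x\kappa(x)/\lambda(x)$. Under $\Pi^\kappa$, it equals $\kappa(x^*)/\lambda(x^*)$ plus an independent variable of mean one. Jensen's inequality bounds the divergence by $\mathbb E\log(1+\kappa(x^*)/\lambda(x^*))$. Finally, $\gamma\log(1+t)\le\log(1+t^\gamma)\le t^\gamma$. ∎

### B.4 Proof of Theorem 3(ii)

We construct $P$, $f$ and a planted experiment. By Lemma 6, the length bound follows if $\delta\to0$ and if $|A_\xi|\le a$, $|B_\xi|\le b$ with probability tending to one.

Set $a_*=0$ if $I\bar a<\log L$, and $a_*=\bar a$ otherwise. Then $n\le\bar be^{(1-\eta)Ia_*}L^{-9}$. Choose constants
$$r_1\in(q,\theta/q)\ \text{ with }\ \mathrm{kl}(r_1\|q)\ge(1-\eta/2)I,\qquad \tau\in(r_1/\theta,\,1/q),$$
and put $k=\lceil r_1a_*\rceil$.

Given a set $A$, call sample point $i$ *unlocked* if $|O_i\cap A|\ge k$, and *locked* otherwise. If $|A|\le a_*$, Chernoff's bound shows that the expected number of unlocked points is at most
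$$u:=ne^{-(1-\eta/2)Ia_*}\le\bar b\,e^{-\eta Ia_*/2}L^{-9}. \tag{4}$$
By Assumption 2, each $d$ falls into one of three cases, which we treat along separate subsequences:

1. $u\le1/L$ and $b\ge\sqrt dL^2$;
2. $u>1/L$;
3. $u\le1/L$ and $a\le\sqrt d/L$.

In Cases 1 and 3, $n\ge1$ forces $a_*\to\infty$.

#### The register model for Cases 1 and 2

Let $\lambda$ be a finite measure on subsets of $[d]$. For each $R\subseteq[d]$, independently create $\mathrm{Poisson}(\lambda(R))$ items with *pattern* $R$. Give all items independent uniform marks in $[0,1)$. Let $X_j$ be the sorted list of marks of the items whose pattern contains $j$. Let $Y$ be the sum of all marks modulo one. This defines $P$.

Let $f(X_T)$ be the sum, modulo one, of the distinct marks in $X_T$. Almost surely, it equals $Y$ whenever every item's pattern meets $T$.

The *trace* of an item on $O_i$ is $R\cap O_i$. Given $O_i$, the trace counts are independent Poisson variables with means
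$$\lambda^{i}(U)=\lambda\{R:R\cap O_i=U\},\qquad U\subseteq O_i.$$
The observation $(X^i_{O_i},Y^i)$ is generated from these counts by attaching marks. It therefore suffices to compare laws of trace counts.

The law $Q_\xi$ adds one item with an independent uniform mark and a pattern $R^*\subseteq B_\xi$. On $E_{A_\xi,B_\xi}$, the test point does not see this item. So, given $(\xi,O,\mathcal D)$, the test pair has exactly its null law: $X_O$ is distributed as under $P$, and $Y$ is independent and uniform. Only the laws of $(O,\mathcal D)$ remain to be compared.

Fix a set $G_0\subseteq[d]$ of size $\lfloor\tau a_*\rfloor$, which is possible because $a_*\le qd$. Define
$$\lambda_1(R)=nd\cdot\mathbf 1\{|G_0\setminus R|<k\}.$$
In both cases we will have $\lambda\ge\lambda_1$. The set $A=A_\xi$ will contain each element of $G_0$ independently with probability $q$. We will also have $R^*\cap G_0=B_\xi\cap G_0=G_0\setminus A$, so that $A=O\cap G_0$.

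Since $q\tau<1$ and $\theta\tau>r_1$, with probability tending to one,
$$|A|\le a_*,\qquad|G_0\setminus A|\le pa_*/q,\qquad|T\cap G_0|\ge k\quad(T\sim\mu_\theta). \tag{5}$$
These inequalities are trivial when $a_*=0$. The last one implies that $T$ meets every pattern charged by $\lambda_1$.

Suppose point $i$ is locked, and let $U=R^*\cap O_i$. The pattern $U\cup O_i^c$ has trace $U$, and the elements of $G_0$ that it omits are exactly those of $A\cap O_i$. Hence $\lambda^i(U)\ge nd$. By Lemma 7 with $\gamma=1$, whatever the law of $R^*\setminus G_0$,
$$\text{a locked point contributes divergence at most }1/(nd). \tag{6}$$

#### Case 1

Take $\lambda=\lambda_1$ and $R^*=B_\xi=G_0\setminus A$. Here $pa_*/q\le b$ for large $d$. By (5), with probability tending to one, the pair has the required sizes and $f(X_T)=Y$.

The masks have the same law in both experiments. By (4) and (5), all points are locked with probability tending to one. Given such masks, (6) bounds the total divergence by $1/d$. Pinsker's inequality gives $\delta\to0$.

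#### Case 2

By (4), we have $\bar b>L^8$, $a_*=O(L)$ and $n=d^{O(1)}$. Fix $q^2<\theta_0<\theta_1<\theta$ and set
$$\ell=\lceil L^3\rceil,\qquad D=\lfloor d/(2\ell)\rfloor,\qquad h=\lfloor\bar b/L^6\rfloor.$$
Choose disjoint groups $G_1,\dots,G_\ell\subseteq[d]\setminus G_0$, each of size $D$.

*Step 1: The laws.* Let $\lambda_2(R)=((1-\theta_1)D)^{-\ell}$ if $R\subseteq G_0\cup\dots\cup G_\ell$ has exactly one element in each of $G_1,\dots,G_\ell$. Let $\lambda_2(R)=0$ otherwise, and take $\lambda=\lambda_1+\lambda_2$.

For $T\sim\mu_\theta$, the expected number of $\lambda_2$-items whose pattern avoids $T$ is at most
$$2^{|G_0|}\Big(\frac{1-\theta}{1-\theta_1}\Big)^\ell\to0.$$
Together with (5), this gives $f(X_T)=Y$ with probability tending to one.

The index is $\xi=(A,Z)$, where the entries $Z_{g,s}$, for $1\le g\le\ell$ and $1\le s\le h$, are independent and uniform on $G_g$. Let $B_\xi$ consist of $G_0\setminus A$ and all entries of $Z$. Then $|B_\xi|\le O(L)+\ell h\le b$ for large $d$.

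Under $Q_\xi$, each data point draws its planted pattern as follows. Start from $G_0\setminus A$. Independently for each $g$, draw a uniform *slot* $s\in[h]$, and include $Z_{g,s}$ with probability $1/(1+q)$.

*Step 2: The test mask looks typical.* Put $v_g=|G_g\setminus O|$. Consider a second law for $(O,Z)$: draw $O\sim\mu_q$, and then draw the $Z_{g,s}$ independently and uniformly from $G_g\setminus O$ (arbitrarily if this set is empty).

At a pair $(O,Z)$ whose entries are distinct and outside $O$, the planted law has mass $\mu_q(O)(pD)^{-\ell h}$. The second law has mass $\mu_q(O)\prod_gv_g^{-h}$.

Under the second law, the entries are distinct and all $|v_g-pD|\le L\sqrt D$, except with probability $O(\ell e^{-2L^2}+\ell h^2/D)=o(1)$. On that event, the absolute logarithm of the ratio of the two masses is
$$O\big(\ell hL/\sqrt D\big)=O(L^{-1/2}),$$
because $h\le\sqrt d/L^6$. The two laws are therefore at total variation distance $o(1)$. We use the second from now on, so the masks have exactly their null law.

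*Step 3: Reduction to one sample point.* We condition on masks $O,O_1,\dots,O_n$ with two properties:

- At most $h/L^2$ points are unlocked.
- For all $i$ and all $g\ge1$, the sizes of $G_g\setminus O$, $G_g\cap O_i$ and $(G_g\cap O_i)\setminus O$ are within $L\sqrt D$ of $pD$, $qD$ and $pqD$, respectively.

The first fails with probability at most $uL^2/h+o(1)=o(1)$, by (4), (5) and Markov's inequality. The second fails with probability $O(n\ell e^{-2L^2})=o(1)$.

List the unlocked points first. Let $\mathcal H_i$ record the trace counts of the points before $i$, the slots they drew, and the entries of $Z$ in those slots. Given $\mathcal H_i$, the remaining entries of $Z$ are still independent and uniform on their sets $G_g\setminus O$.

Let $\Pi_i$ be the null law of the trace counts of point $i$, and let $\kappa^i$ be the law of its planted trace given $\mathcal H_i$. The null law of the sample is a product. The chain rule and convexity of relative entropy therefore bound the total divergence by
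$$\sum_{i\le n}\mathbb E\,\mathrm{KL}\big(\Pi_i^{\kappa^i}\,\big\|\,\Pi_i\big). \tag{7}$$
By (6), the locked points contribute at most $1/d$ in total.

*Step 4: An unlocked point.* Let $\pi_g$ be the law of $\{j\}\cap O_i$ for $j$ uniform on $G_g$. It gives mass $1/D$ to each singleton in $G_g\cap O_i$, and mass $p+o(1)$ to $\emptyset$. For every possible planted trace $U$, the measure $\lambda_2$ gives
$$\lambda^i(U)\ge(1-\theta_1)^{-\ell}\prod_{g=1}^\ell\pi_g(U\cap G_g). \tag{8}$$

The law $\kappa^i$ is deterministic on $G_0$. Over the other groups it is a product of laws
$$\kappa_g=(1-\delta_g)\kappa_g^{\rm new}+\delta_g\kappa_g^{\rm old},$$
where $\delta_g\le L^{-2}$ is the fraction of slots already drawn.

For a new slot, each singleton in $(G_g\cap O_i)\setminus O$ has mass $1/((1+q)v_g)$. The empty set has the remaining mass, which is $1-q/(1+q)+o(1)=1/(1+q)+o(1)$. In both cases the ratio to $\pi_g$ is
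$$\frac{1+o(1)}{(1+q)p}=\frac{1+o(1)}{1-q^2}\le\frac1{1-\theta_0}$$
for large $d$. For an old slot we use only the bound $\kappa_g^{\rm old}/\pi_g\le D$.

Take $\gamma=1/L$, so that $D^\gamma\le e$. By convexity of $t\mapsto t^{1+\gamma}$,
$$\mathbb E_{\kappa_g}\Big(\frac{\kappa_g}{\pi_g}\Big)^\gamma=\mathbb E_{\pi_g}\Big(\frac{\kappa_g}{\pi_g}\Big)^{1+\gamma}\le(1-\theta_0)^{-\gamma}+\delta_gD^\gamma\le(1-\theta_0)^{-\gamma}\Big(1+\frac e{L^2}\Big).$$
Lemma 7 and (8) now give
$$\mathrm{KL}\big(\Pi_i^{\kappa^i}\|\Pi_i\big)\le L\exp\Big(-\frac\ell L\log\frac{1-\theta_0}{1-\theta_1}+\frac{e\ell}{L^2}\Big)\le e^{-cL^2}.$$
There are at most $\sqrt d$ unlocked points, so (7) is at most $1/d+\sqrt d\,e^{-cL^2}\to0$. Pinsker's inequality, together with Steps 2 and 3, gives $\delta\to0$.

#### Case 3

Here $b$ may be zero, so we cannot hide an item from the test point. Instead we show it a spurious item that the sample does not see. Put $\rho=\tau a_*/d$ and $J=\lceil\sqrt{a_*}\rceil$.

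*Step 1: The laws.* Create $\mathrm{Poisson}(a_*)$ items. Each independently receives a pattern $R\sim\mu_\rho$, a uniform digit in $\mathbb Z_J$ and a uniform tag in $[0,1)$. With $V$ independent and uniform on $[0,1)$, set
$$Y=\frac{(\text{sum of the digits mod }J)+V}J.$$

For each $k$-subset $F\subseteq[d]$, take the list of tags and digits of the items with $R\supseteq F$, sorted by tag, and encode it as a number in $[0,1)$. Split this number into $k$ shares that are uniform subject to having that sum modulo one, independently for different $F$. Give one share to each $j\in F$. The covariate $X_j$ consists of all shares given to $j$, indexed by $F$. This defines $P$.

Call an item *visible* on $T$ if $|R\cap T|\ge k$. Any proper subset of the shares for $F$ is i.i.d. uniform, whatever the encoded number. So $X_T$ determines the tags and digits of the visible items. Its conditional law given all items depends only on the traces, tags and digits of the visible ones.

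Let $f(X_T)$ be the sum of the visible digits modulo $J$, divided by $J$. For $T\sim\mu_\theta$, the size $|R\cap T|$ is binomial with mean $\theta\tau a_*$, and $\theta\tau>r_1$. The expected number of invisible items is therefore at most $a_*e^{-ca_*}$. Hence $|Y-f(X_T)|\le1/J\to0$ with probability tending to one.

Take $\xi=A\sim\mu_{q\rho}$ and $B_\xi=\emptyset$. Since $q\tau<1$, we have $|A|\le a_*$ with probability tending to one. The law $Q_A$ adds one item with pattern $A$, a uniform tag and a uniform digit $z$. This item enters the shares but is left out of $Y$.

*Step 2: The sample.* The extra item is invisible to locked points. By (4), we may replace the sample by an independent sample from $P$, at a total variation cost of $u+o(1)=o(1)$.

*Step 3: The test mask.* Each coordinate independently lies in $A$, $O\setminus A$ or $O^c$, with probabilities
$$q\rho,\qquad q(1-q\rho),\qquad p(1-q\rho).$$
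Replace these by $q\rho$, $q(1-\rho)$ and $p$. The chi-squared divergence per coordinate is $O(\rho^2)$, so the total relative entropy is $O(d\rho^2)=O(L^{-2})$. After this replacement $O\sim\mu_q$. Given $O$, the set $A$ has the same law as the trace of a genuine item.

*Step 4: The test response.* Condition on $O$ and $z$, and count all test items, including the extra one, by trace and digit. Lemma 7 applies with $\kappa/\lambda=J/a_*\to0$ on the support of $\kappa$. At a cost $o(1)$, we may therefore replace these counts by pure Poisson counts that are independent of $z$.

The covariates $X_O$ are generated from the counts alone. If $\Sigma$ is the sum of all counted digits, then
$$Y=\frac{((\Sigma-z)\bmod J)+V}J.$$
After the replacement, $X_O$ has its law under $P$, and $Y$ is independent and uniform. This is the null experiment, so $\delta\to0$. ∎

### B.5 Proof of Theorem 4

*Step 1: A code.* Divide the coordinates into $J^2+J$ blocks of length $s=\lfloor d/(J^2+J)\rfloor$, and set any leftover bits to zero. Fix $\theta_1\in(q^2,\theta)$ and put $k=\lfloor\theta_1s\rfloor$.

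For a uniform matrix $H\in\mathbb F_2^{k\times s}$, the columns indexed by a fixed set $U$ are linearly dependent with probability at most $2^{|U|-k}$. Let $U$ contain each column independently with probability $q^2$. By Hoeffding's inequality, the overall probability of dependence is at most $e^{-c_1s}$, for some $c_1>0$ and all large $s$. Fix a matrix $H$ for which this bound holds over $U$ alone.

A *random codeword* is $xH$, with $x$ uniform in $\mathbb F_2^k$. Its restriction to linearly independent columns is uniform.

*Step 2: The law $P$.* Draw $N$ uniformly from $\{0,\dots,J^2-1\}$. Fill the first $N$ blocks with independent random codewords, and the other blocks with independent fair bits. With $V$ independent and uniform on $[0,1)$, set
$$Y=\frac{(N\bmod J)+V}J.$$

Let $\hat N$ be the number of blocks whose bits in $T$ agree with some codeword, and let $f(X_T)=(\hat N\bmod J)/J$. A block of fair bits agrees with some codeword on a set $U$ with probability at most $2^{k-|U|}$. Since $\theta>\theta_1$, Hoeffding's inequality and a union bound give $\hat N=N$, except with probability exponentially small in $d$. This proves (b).

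*Step 3: The laws $Q_m$.* Let $O$ be the observed set of $m$. Draw $(N,X,Y)$ as above, and draw $N'$ uniformly from $\{N,\dots,N+J-1\}$. In blocks $N+1,\dots,N'$, overwrite the bits in $O$ with the corresponding bits of fresh random codewords. Leave $Y$ and all other bits unchanged. Under $P$ and under each $Q_m$, the variable $V$ is independent of $(N,X)$. This proves (a).

*Step 4: Comparison.* Apply Lemma 6 with $\xi=m$ drawn from the mask law, and with the event $\{M=m\}$.

Suppose that, in every block, the columns indexed by $O\cap O_i$ are linearly independent. Then the overwritten bits seen by point $i$ are still independent fair bits, so its observation has the same law as under $P$. Since $O\cap O_i\sim\mu_{q^2}$, this holds for all $i$, except with probability $n(J^2+J)e^{-c_1s}$.

At the test point, $X_O$ is generated as under $P$, with $N'$ in place of $N$. For every integer $t$ with $J-1\le t\le J^2-1$ and every residue $y$,
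$$\mathbb P(N'=t,\ N\equiv y\bmod J)=J^{-3}.$$
So $(N',N\bmod J)$ is within total variation distance $(J-1)/J^2\le1/J$ of the uniform law on $\{0,\dots,J^2-1\}\times\mathbb Z_J$. Under that uniform law, the test pair has its null distribution.

Hence $\delta\le1/J+ne^{-cd}$ for a suitable $c>0$. A minimum over masks is at most an average over masks, so Lemma 6 gives (c). ∎
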